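# Optimal Prediction of Unseen Species with Multiplicity in Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ is read as a stream, and the task is to predict how many unseen symbols will appear at least $\mu$ times among $a\cdot n$ further observations, where $a\ge1$. Let $S\le n$ be the number of memory bits times the number of passes, and normalize errors by $an/\mu$. We show that once $S$ exceeds a fixed power of $\log n$, a bit of memory is worth about one observation. The minimax root-mean-square error lies between those of unrestricted estimators with $S\cdot\mathrm{polylog}(n)$ and $S/\mathrm{polylog}(n)$ observations, up to a factor $1+o(1)$ and an additive $\mu\,\mathrm{polylog}(n)/\sqrt S$. For fixed $a>1$ and $\mu$, the minimax mean-square error is $S^{-2/(a+1)}$ up to powers of $\log n$. For $\mu\le n^{1/3}$ and $S\ge\lceil\log n\rceil^3$, the error can be made to vanish if and only if $a=o(\mu+\log S)$. A single one-pass sketch attains these bounds, and the lower bounds hold for any number of passes.

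## 1 Introduction

Let $X^n$ and $Y^m$ be independent i.i.d. samples from an unknown distribution $p$ on a countable alphabet, where $m=\lfloor an\rfloor$ and $a\ge1$. Write $N_x$ and $M_x$ for the counts of symbol $x$ in the two samples. The quantity to be predicted from $X^n$ is

$$U_\mu\triangleq\sum_x \mathbb 1_{N_x=0}\cdot\mathbb 1_{M_x\ge\mu}.$$

It lies between $0$ and $m_\mu\triangleq an/\mu$, so an estimator $\hat U$ is judged by its worst-case normalized mean-square error (NMSE),

$$\mathcal E^\mu_{n,a}(\hat U)\triangleq\sup_p\ \mathbb E\Big(\frac{\hat U-U_\mu}{m_\mu}\Big)^2 .$$

The case $\mu=1$ is the unseen species problem of Fisher, Corbet and Williams [12]. Good and Toulmin [14] solved it for $a\le1$. Orlitsky, Suresh and Wu [19] showed that prediction is possible exactly when $a=o(\log n)$. Polyanskiy and Wu [21] found the optimal NMSE for fixed $a>1$ to be $n^{-2/(a+1)}$, up to logarithms. Hao and Li [16] introduced the multiplicity $\mu$, motivated in part by forecasting the active users of an app. They gave a linear-time estimator for $a$ up to order $(\log n)/\mu$.

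These estimators start from exact counts, usually through the numbers $\Phi_i$ of symbols seen $i$ times. That takes a counter for every observed symbol. User traffic, however, is commonly summarized by a small sketch, and sketches count the symbols *already seen* very accurately. This raises the question of how far ahead a sketch can predict.

### 1.1 New results

A *streaming estimator* makes $k$ passes over $X_1,\dots,X_n$, in this order, and keeps an $s$-bit state. Each new state may be any function of the old state, the current symbol, its position, the pass number, and a random seed that is stored for free. The output is a function of the final state and the seed. The estimator has *budget* $S$ if $ks\le S$. Suppressing $a$ and $\mu$, define

$$\mathcal R(n,S)\triangleq\inf_{\hat U\text{ of budget }S}\sqrt{\mathcal E^\mu_{n,a}(\hat U)},\qquad \mathcal R(n)\triangleq\inf_{\text{all }\hat U}\sqrt{\mathcal E^\mu_{n,a}(\hat U)}.$$

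Throughout, logarithms are natural and $L\triangleq\lceil\log n\rceil$. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences, and "large $n$" means that $n$ exceeds an absolute constant.

The estimator we use retains each *symbol* with probability $\alpha\approx S/(nL)$ and counts the retained symbols exactly. If $\Phi_i^\alpha$ of them appear $i$ times, it predicts

$$\hat U_\mu\triangleq\frac{m_\mu}{\alpha n}\sum_{i\ge1}g_i\,\Phi_i^\alpha \tag{1}$$

for suitable coefficients $g_i$. The sketch does not depend on $a$ or $\mu$, so both can be chosen after the pass.

The first theorem converts memory into sample size, uniformly in $a$ and $\mu$.

**Theorem 1.** *For large $n$, all $a\ge1$ and $\mu\ge1$, and all integers $L^{30}\le S\le n$,*

$$\Big(1-\frac C{\log S}\Big)\mathcal R\big(SL^{26}\big)-\frac{C\mu L^{15}}{\sqrt S}\ \le\ \mathcal R(n,S)\ \le\ \Big(1+\frac C{\log S}\Big)\mathcal R\big(\lfloor S/L^{26}\rfloor\big)+\frac{C\mu L^{15}}{\sqrt S}.$$

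*The upper bound is attained in one pass.*

The second theorem gives the exact exponent of the risk.

**Theorem 2.** *Fix $a>1$ and $\mu\ge1$. There is a constant $C=C(a,\mu)$ such that for all $n\ge C$ and $1\le S\le n$,*

$$L^{-C}\,S^{-2/(a+1)}\le\mathcal R(n,S)^2\le L^{C}\,S^{-2/(a+1)}.$$

Up to powers of $\log n$, a normalized error $\delta$ that the sample supports therefore costs a budget of $\delta^{-(a+1)}$. Counting the observed symbols costs only about $\delta^{-2}$ bits. Matching the unrestricted rate requires a nearly linear budget.

The third theorem locates the limit of prediction.

**Theorem 3.** *Let $n\to\infty$, and let $a\ge1$, $\mu\le n^{1/3}$ and $L^3\le S\le n$ depend on $n$ arbitrarily. Then*

$$\mathcal R(n,S)\to0\quad\Longleftrightarrow\quad a=o(\mu+\log S).$$

For bounded $\mu$, a polylogarithmic budget thus has limit $\log\log n$, and the classical limit $\log n$ requires $S=n^{\Omega(1)}$.

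For $S=n$ and bounded $\mu$, Theorem 3 agrees with the limit $(\log n)/\mu$ announced in [16]. For growing $\mu$ it does not. The lower bound of [16] is proved at $a\mu\asymp\log n$, where it has size $e^{-\Theta(\mu)}$, so it does not exclude vanishing error.

### 1.2 Related Work

**Unseen species.** The closest statistical results are [16, 19, 21] and Eriksson's sharper upper bound for $\mu=1$ [11]. None of them restricts memory. We take the treatment of variance and Poisson approximation from [16]. We take the duality between linear estimators and pairs of priors from [21]. The use of the three-lines theorem, and of extremal functions of the form $e^{-c/w}$, follows [20, 21].

**Estimation with limited memory.** Sampling symbols by hashing is standard [13]. Memory lower bounds for counting distinct elements come from the Gap-Hamming problem [6]. For i.i.d. streams, memory–sample tradeoffs have been studied for collision probability [7], uniformity testing [9, 17] and entropy [1, 2, 23].

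Our dyadic hybrid argument follows Dinur [10] and Li and Lyu [17]. The two-party inequality follows the outline of the symmetric strong data-processing inequalities of [15, 18]. It also uses the cut-and-paste identity [4] and the direct-sum conditioning of [3].

The difficulty here is that both hypotheses are mixtures, so under each of them the distant parts of the stream are strongly dependent. Moreover, the exponent in Theorem 2 tolerates no polynomial loss. Lemma 4 resolves both issues by revealing all but a small Poisson part of the stream.

**Outline.** Section 2 bounds the risk of (1) by a bias–variance modulus $\omega$. Section 3 shows that a small memory cannot distinguish populations with nearby count distributions. Section 4 builds such populations from $\omega$ and proves Theorem 1. Section 5 evaluates $\omega$ and proves Theorems 2 and 3. The remaining lemmas are proved in the supplementary material.

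## 2 MSE Decomposition and Species Sampling

Let $\mathrm{poi}_i(\lambda)\triangleq e^{-\lambda}\lambda^i/i!$ and $F_\mu(y)\triangleq\Pr(\mathrm{Poi}(y)\ge\mu)$. Define, by continuity at zero,

$$\phi(y)\triangleq\frac{\mu F_\mu(y)}y,\qquad f(\lambda)\triangleq e^{-\lambda}\phi(a\lambda),\qquad h(\lambda)\triangleq\lambda f(\lambda)=\frac\mu ae^{-\lambda}F_\mu(a\lambda).$$

Markov's inequality gives $0\le\phi\le1$. Since $F_\mu'=\mathrm{poi}_{\mu-1}$ and $a\ge1$, we also have $|h'|\le\mu$. Put

$$\bar U(p)\triangleq\frac1n\sum_xh(np_x)=\sum_xp_xf(np_x).$$

Write $\|\cdot\|_2$ for the root mean square. We use two standard facts.

- A function of $r$ i.i.d. variables that changes by at most $c$ when one variable changes has variance at most $rc^2/2$ [22].
- The total variation distance between $\mathrm{bin}(r,q)$ and $\mathrm{Poi}(rq)$ is at most $q$ [5].

**Lemma 1.** *For every $p$, $\ \|U_\mu/m_\mu-\bar U(p)\|_2\le4\mu/\sqrt n$.*

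*Proof.* One observation changes $U_\mu$ by at most 1, so $\mathrm{Var}(U_\mu)\le an$. Replace $N_x$ and $M_x$ by Poisson variables, and then replace $m$ by $an$. Each of the three steps changes the expected contribution of $x$ by at most $p_x$. Hence $|\mathbb EU_\mu-m_\mu\bar U(p)|\le3$. Now divide by $m_\mu$. $\square$

For $i\ge1$ let $e_i(\lambda)\triangleq e^{-\lambda}\lambda^{i-1}/i!=\mathrm{poi}_i(\lambda)/\lambda$. Define the modulus

$$\omega(\varepsilon)\triangleq\inf_g\Big\{\sup_{\lambda\ge0}\Big|f(\lambda)-\sum_{i\ge1}g_ie_i(\lambda)\Big|+\varepsilon\|g\|_\infty\Big\},\tag2$$

where $g$ ranges over finitely supported real sequences. The function $\omega$ is nondecreasing and at most 1. It depends on $a$ and $\mu$, but not on $n$.

**Lemma 2.** *For large $n$ and $L^3\le S\le n$,*

$$\mathcal R(n,S)\le\omega\big(30\sqrt{L/S}\big)+\frac{C\mu}{\sqrt n},\qquad\mathcal R(n)\le\omega\big(6/\sqrt n\big)+\frac{C\mu}{\sqrt n}.$$

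*The first bound is attained in one pass.*

*Proof.* Set $g_0=0$, and let the seed retain symbols independently with probability $\alpha$. Given $X^n$, the ratio $\hat U_\mu/m_\mu$ has mean $Z\triangleq n^{-1}\sum_xg_{N_x}$ and variance at most $\|g\|_\infty^2/(\alpha n)$.

One observation changes $Z$ by at most $4\|g\|_\infty/n$, so $\mathrm{Var}(Z)\le8\|g\|_\infty^2/n$. Also, $\mathbb EZ$ is within $2\|g\|_\infty/n$ of $\sum_xp_x\sum_ig_ie_i(np_x)$. Therefore

$$\|\hat U_\mu/m_\mu-\bar U(p)\|_2\le\Big\|f-\sum_ig_ie_i\Big\|_\infty+\frac{6\|g\|_\infty}{\sqrt{\alpha n}}.$$

Choose $g$ within $1/n$ of the infimum and apply Lemma 1. Taking $\alpha=1$ gives the second bound.

For the first bound, let $T=\lfloor S/(10L)\rfloor$ and $\alpha=T/(2n)$, so that $6/\sqrt{\alpha n}\le30\sqrt{L/S}$. The seed also gives each symbol an independent uniform name in $\{1,\dots,n^4\}$. A table of $T$ names with their counts, together with an overflow flag, fits in $S$ bits. Clip the prediction to $[0,m_\mu]$, and predict zero after an overflow.

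By the Chernoff bound, an overflow has probability at most $e^{-T/6}\le n^{-2}$. Two observed symbols share a name with probability at most $n^{-2}$. These events add at most $2/n$ to the normalized root-mean-square error. $\square$

## 3 Poisson Streams and Bounded Memory

**Two parties.** We first bound how much a short conversation can reveal about weak dependence.

**Lemma 3.** *Let $(V_i,W_i)$, $i\le K$, be independent pairs with joint law $P$, and let $\bar P$ be the product of the laws of $V$ and $W$. Suppose that pair $i$ has density $1+r_i$ with respect to the product of its marginals, where for all $v,w$,*

$$|r_i(v,w)|\le\tfrac12,\qquad\mathbb E\,r_i(v,W_i)^2\le\eta,\qquad\mathbb E\,r_i(V_i,w)^2\le\eta .$$

*Let $\Pi$ be finite-valued, with a conditional law of the form $\Pr(\Pi=\sigma\mid V,W)=A_\sigma(V)A'_\sigma(W)$ for nonnegative $A_\sigma,A'_\sigma$. Then*

$$\mathrm{KL}(P_\Pi\|\bar P_\Pi)\le320\,\eta\,H(\Pi),$$

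*where the entropy is computed under $P$.*

The proof is in Appendix A. It matters that $\eta$ bounds *averages* of $r_i^2$, because a given symbol rarely appears in a short stretch of the stream.

**Streams.** A *Poisson stream* with prior $\pi$ and $K$ labels draws rates $\lambda_1,\dots,\lambda_K$ independently from $\pi$. Label $x$ then arrives at the times of an independent Poisson process of rate $\lambda_x$ on $[0,1]$.

A *$(k,s)$-reader* makes $k$ passes over the arrivals in time order. It updates an $s$-bit state at the start of each pass and at each arrival. The update may use the old state, the pass number, a free seed, and the time and label of the arrival.

Let $\gamma_B$ be the law of $1+B\xi$, where $\xi$ is a standard exponential variable.

**Lemma 4.** *There is an absolute constant $\rho_0>0$ with the following property. Let $\pi_0,\pi_1$ be priors with the same finite mean, and let $q^b_j\triangleq\int\mathrm{poi}_j\,d\pi_b$. Suppose that for some $B\ge1$, $\theta\in(0,1)$ and $\rho\le\rho_0$,*

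$$\pi_0\ge\theta\gamma_B,\qquad|q^1_j-q^0_j|\le\frac{\rho\,\theta}{(B+1)^3}\Big(1+\frac1B\Big)^{-j}\quad\text{for all }j\ge2.$$

*Then the output laws of any $(k,s)$-reader under the two priors are within total variation distance $C\rho\sqrt{ks}\,\log(2+\theta K)$. The laws of the entire streams are within $C\rho\sqrt{\theta K}$.*

*Proof.* **Step 1: revealing most of the stream.** Let $\Delta_j=q_j^1-q_j^0$ and $c_i=\sum_{j\ge i+2}(j-i-1)\Delta_j$. Since $\sum_j\Delta_j=\sum_jj\Delta_j=0$,

$$\sum_{j\ge0}\Delta_jz^j=(z-1)^2\sum_{i\ge0}c_iz^i.\tag3$$

Under $\gamma_B$, a label's count is the sum of a $\mathrm{Poi}(1)$ variable and an independent geometric variable with weights $w_i=(B+1)^{-1}(1+1/B)^{-i}$. We have

$$\sum_{j\ge i+2}(j-i-1)(1+1/B)^{-j}=B^2(1+1/B)^{-i},$$

so $\rho_i\triangleq c_i/(\theta w_i)$ satisfies $|\rho_i|\le\rho$.

Under hypothesis $b\in\{0,1\}$, generate each label independently as follows.

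- With probability $1-\theta$, draw its arrivals using the prior $(\pi_0-\theta\gamma_B)/(1-\theta)$.
- With probability $\theta w_i$, call it *active of type $i$*. Give it $i$ arrivals, and also a number of *hidden* arrivals with generating function $e^{z-1}+b\rho_i(z-1)^2$. All their times are independent and uniform.

For small $\rho_0$, the last generating function defines a probability law. By (3), the total count has law $q^b$, and given the count the times are independent and uniform. So this procedure generates the Poisson stream with prior $\pi_b$.

Everything except the hidden arrivals has the same law under both hypotheses. Condition on all of it and on the seed, and let $K'$ be the number of active labels. Since $\mathbb EK'=\theta K$, Jensen's inequality shows that it suffices to prove both bounds with $K'$ in place of $\theta K$.

**Step 2: local dependence.** Under hypothesis 0, the hidden arrivals are independent unit-rate Poisson processes. Under hypothesis 1, consider a label of type $i$. Its hidden count in an interval of length $\delta$ has generating function $e^{\delta u}+\rho_i(\delta u)^2$, where $u=z-1$. The $\chi^2$-divergence of this law from $\mathrm{Poi}(\delta)$ is

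$$\rho_i^2\delta^4e^\delta\big(1+4/\delta+2/\delta^2\big)\le C\rho^2\delta^2.\tag4$$

For two adjacent intervals of length $\delta$, the joint generating function is $e^{\delta(u+v)}+\rho_i\delta^2(u+v)^2$, where $v=z'-1$. Subtracting the product of the marginal generating functions leaves

$$\rho_i\Big[2(\delta u)(\delta v)-(\delta u)^2(e^{\delta v}-1)-(e^{\delta u}-1)(\delta v)^2-\rho_i(\delta u)^2(\delta v)^2\Big].$$

Put $\kappa(0)=\delta$ and $\kappa(j)=1$ for $j\ge1$. In each of $\delta u$, $(\delta u)^2$ and $e^{\delta u}-1$, the coefficient of $z^j$ is at most $C\kappa(j)\,\mathrm{poi}_j(\delta)$ in absolute value. For small $\rho_0$, the marginal probabilities are within a factor 2 of $\mathrm{poi}_j(\delta)$.

Given the two counts $j,j'$, the times are uniform. The hidden arrivals in the two intervals therefore have density $1+r$ with respect to the product of their marginals, where $|r|\le C\rho\,\kappa(j)\kappa(j')$. Under either marginal, $\mathbb E\kappa^2\le C\delta$. Hence, for small $\rho_0$, the assumptions of Lemma 3 hold with

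$$\eta=C\rho^2\delta.\tag5$$

**Step 3: hybrids.** Let $P^{(j)}$ be the law under which the hidden arrivals in the $2^j$ dyadic intervals of length $2^{-j}$ are independent, each interval having its marginal law from hypothesis 1. Thus $P^{(0)}$ is hypothesis 1. By (4),

$$\mathrm{KL}\big(P^{(j)}\,\big\|\,\text{hypothesis }0\big)\le CK'\rho^22^{-j}.\tag6$$

Taking $j=0$ and applying Pinsker's inequality proves the claim about entire streams.

Now fix $j$. For an interval $I$ of level $j$, let $V_I$ and $W_I$ be the hidden arrivals in its two halves. Their law is some $P_I$ under $P^{(j)}$, and is the product $\bar P_I$ of its two marginals under $P^{(j+1)}$. Different intervals are independent under both hybrids.

Let $\Pi$ list the reader's states at the ends of all half-intervals in all passes. We have $\Pi=\sigma$ exactly when the content of each half-interval produces, in every pass, the transition that $\sigma$ prescribes. So $\{\Pi=\sigma\}=\prod_IR_I(\sigma)$, where each $R_I(\sigma)$ is a product set in $(V_I,W_I)$. It follows that

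$$\mathrm{KL}\big(P^{(j)}_\Pi\big\|P^{(j+1)}_\Pi\big)=\sum_I\mathbb E_{P^{(j)}}\log\frac{P_I(R_I(\Pi))}{\bar P_I(R_I(\Pi))}.\tag7$$

In the term for $I$, condition on the contents of all other intervals. Then $\Pi$ is a function of $(V_I,W_I)$ whose nonempty fibers are the product sets $R_I(\sigma)$. It takes at most $2^{2ks}$ values, because the states at the midpoint and right endpoint of $I$ determine all the others.

The conditional expectation is thus exactly the divergence bounded in Lemma 3, with one pair for each active label. By (5), it is at most $C\rho^22^{-j}ks$. Summing over $I$ shows that (7) is at most $C\rho^2ks$.

Finally, take $J=\lceil\log_2(2+K')\rceil$. Apply Pinsker's inequality to (7) for each $j<J$, and to (6) for $j=J$. The triangle inequality gives total variation at most $C\rho\sqrt{ks}\,J$. $\square$

## 4 Prior Construction and Lower Bound

**The dual measure.** For a signed measure $\tau$ on $[0,\infty)$, write $\tau(u)=\int u\,d\tau$ and let $\|\tau\|$ be the total mass of $|\tau|$. Call $\tau$ *$\varepsilon$-feasible* if $\|\tau\|\le1$ and $\sum_{i\ge1}|\tau(e_i)|\le\varepsilon$.

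**Lemma 5.** *The modulus $\omega(\varepsilon)$ is the maximum of $\tau(f)$ over $\varepsilon$-feasible $\tau$. If $\tau$ is $\varepsilon$-feasible and $\varepsilon\le1/2$, then $G(w)\triangleq\int\lambda^{-1}(1-e^{-w\lambda})\,d\tau(\lambda)$ satisfies*

$$|G(w)|\le|1+w|\,(2\varepsilon)^{\min\{1,\ 2\,\mathrm{Re}(1/w)\}}\qquad\text{for }\mathrm{Re}\,w>0.\tag8$$

Lemma 4 requires geometric decay of the count differences, which a feasible measure need not have. The next lemma supplies it at little cost. Lemmas 5 and 6 are proved in Appendices B and C.

**Lemma 6.** *For large $n$ and $1/n\le\varepsilon\le1/2$, there is a signed measure $\tilde\tau$ with $\tilde\tau(1)=0$, supported on $[\lambda_0,\infty)$ for some $\lambda_0>0$, such that*

$$\|\tilde\tau\|\le1+C\varepsilon L^4,\qquad\tilde\tau(f)\ge\omega(\varepsilon)-C\varepsilon L^4,\qquad\int\lambda\,d|\tilde\tau|\le CL^2,$$

*and $|\tilde\tau(e_j)|\le C\varepsilon(1+L^{-2})^{-j}$ for all $j\ge2$.*

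**The lower bound.** We can now match Lemma 2.

**Lemma 7.** *For large $n$ and $1\le S\le n$,*

$$\mathcal R(n,S)\ge\Big(1-\frac CL\Big)\,\omega\Big(\frac1{L^{12}\sqrt S}\Big)-\frac1{\sqrt S}-\frac{C\mu L^2}{\sqrt n}.$$

*The unrestricted risk $\mathcal R(n)$ satisfies the same bound with $S=n$.*

*Proof.* **Priors.** Take $\varepsilon=L^{-12}S^{-1/2}$, $B=L^2$, and $\tilde\tau$ from Lemma 6. Let $\tau_1$ and $\tau_0$ be the positive and negative parts of $2(1-2/L)\tilde\tau$. They have equal mass, which is at most $1-1/L$. Define

$$\nu_b(d\lambda)\triangleq\frac{\tau_b(d\lambda)}\lambda+\frac{\gamma_B(d\lambda)}{L(B+1)}+c\,\delta_1(d\lambda).$$

Here $\delta_1$ is the unit mass at 1, and $c\ge0$ is chosen so that $\int\lambda\,d\nu_b=1$. The same $c$ works for both $b$. The measures $\nu_b$ are finite, and $\int\lambda^2d\nu_b\le CL^2$. The numbers $t_b\triangleq\nu_b(h)$ lie in $[0,1]$, and

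$$\tfrac12(t_1-t_0)=(1-2/L)\,\tilde\tau(f)\ge(1-2/L)\,\omega(\varepsilon)-S^{-1/2}.\tag9$$

Let $n'=n+L^2\sqrt n$. For a sufficiently large $K$, let $\pi_b$ be $(n'/K)\nu_b$, completed to a probability measure by an atom at zero. The two priors have equal means, and $\pi_0\ge\theta\gamma_B$ with $\theta=n'/(KL(B+1))$. For $j\ge2$,

$$|q_j^1-q_j^0|\le\frac{2n'}K|\tilde\tau(e_j)|\le\frac{Cn'\varepsilon}K\Big(1+\frac1B\Big)^{-j}.$$

So Lemma 4 applies with $\rho=C\varepsilon L^9=CL^{-3}S^{-1/2}$, and $\theta K\le n$.

**The target.** Let $\Lambda=\sum_x\lambda_x$ and $p_x=\lambda_x/\Lambda$, taking $p$ to be a point mass if $\Lambda=0$. The variable $\Lambda$ has mean $n'$ and variance at most $CnL^2$. Since $|h'|\le\mu$,

$$\Big|\bar U(p)-\frac1n\sum_xh(\lambda_x)\Big|\le\frac\mu n|\Lambda-n|.$$

The average $n^{-1}\sum_xh(\lambda_x)$ has mean $t_bn'/n$. Its variance is at most $CL^2/n$, because $0\le h(\lambda)\le\lambda$. Together with Lemma 1, this gives, under prior $b$,

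$$\|U_\mu/m_\mu-t_b\|_2\le C\mu L^2/\sqrt n.\tag{10}$$

**The estimator.** Given the rates, the labels of successive arrivals are i.i.d. from $p$. Let $X^n$ be the first $n$ labels, completed by fresh draws from $p$ if necessary. The number of arrivals has mean $n'$ and variance at most $CnL^2$. By Chebyshev's inequality, completion is needed with probability at most $C/L^2$.

Outside that event, a reader can simulate any estimator $\hat U$ of budget $S$ by also storing a position counter. Its number of passes times its number of bits is at most $CSL$. By Lemma 4, the laws of $\hat U$ under the two priors are within total variation

$$C\rho\sqrt{SL}\cdot L+C/L^2\le C/L.$$

For an unrestricted estimator and $S=n$, the second claim of Lemma 4 gives the same bound.

Every real $y$ satisfies $(y-t_0)^2+(y-t_1)^2\ge(t_1-t_0)^2/2$. Integrating against the common part of the two laws shows that, for some $b$,

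$$\|\hat U/m_\mu-t_b\|_2\ge(1-C/L)\,|t_1-t_0|/2.$$

By (10), the left side is at most $\sqrt{\mathcal E^\mu_{n,a}(\hat U)}+C\mu L^2/\sqrt n$. Now apply (9). $\square$

*Proof of Theorem 1.* For large $n$, we have $6/\sqrt{SL^{26}}\le L^{-12}S^{-1/2}$. Lemma 2 at sample size $SL^{26}$ therefore gives

$$\omega(L^{-12}S^{-1/2})\ge\mathcal R(SL^{26})-C\mu/\sqrt S.$$

Substituting this into Lemma 7 proves the lower bound.

For the upper bound, let $n_1=\lfloor S/L^{26}\rfloor$ and $L_1=\lceil\log n_1\rceil\le L$. Since $S\ge L^{30}$, the size $n_1$ is large and $L_1\ge(\log S)/C$. Moreover,

$$L_1^{-12}n_1^{-1/2}\ge L/\sqrt S\ge30\sqrt{L/S}.$$

Lemma 7 at sample size $n_1$ gives

$$\omega\big(30\sqrt{L/S}\big)\le(1+C/\log S)\,\mathcal R(n_1)+C\mu L^{15}/\sqrt S.$$

Substituting this into Lemma 2 finishes the proof. $\square$

## 5 Bessel Functions and the Limit of Prediction

It remains to evaluate $\omega$. For fixed parameters, a damped Bessel function gives a nearly optimal dual measure. For growing parameters, the relevant feature is the smoothness of $f$ as a function of $\sqrt\lambda$. The next two lemmas are proved in Appendices D and E.

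**Lemma 8.** *Fix $a>1$ and $\mu\ge1$. There is a constant $C=C(a,\mu)$ such that for all $D\ge C$,*

$$D^{-C}e^{-2D/(a+1)}\le\omega(e^{-D})\le D^Ce^{-2D/(a+1)}.$$

**Lemma 9.** *Along any sequence of parameters with $a\ge1$, $\mu\ge1$ and $D\to\infty$, we have $\omega(e^{-D})\to0$ if and only if $a=o(\mu+D)$.*

*Proof of Theorem 2.* Here constants depend on $a$ and $\mu$. For $L^3\le S\le n$, Lemmas 2, 7 and 8 give

$$L^{-C}S^{-1/(a+1)}-CL^2S^{-1/2}\le\mathcal R(n,S)\le L^CS^{-1/(a+1)}+CS^{-1/2}.$$

Since $a>1$, there is an integer $C'\ge3$ such that the second term on each side is at most half the first whenever $S\ge L^{C'}$. For smaller $S$, use $\mathcal R(n,L^{C'})\le\mathcal R(n,S)\le1$ and enlarge $C$. $\square$

*Proof of Theorem 3.* Under the stated assumptions, the additive terms in Lemmas 2 and 7 tend to zero. Since $S\ge L^3$, these lemmas give

$$\tfrac12\,\omega(S^{-5})-o(1)\le\mathcal R(n,S)\le\omega(S^{-1/4})+o(1).$$

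Apply Lemma 9 with $D=5\log S$ and with $D=\frac14\log S$. $\square$

## Broader Impact

The results indicate how large a summary must be if it will later be used to forecast new species, words or active users. In the worst case, collecting more data into a summary of fixed size does little to increase the attainable ratio $a$. The theorems concern arbitrary distributions and observations read in sampling order. Structural assumptions, or data already grouped by symbol, can allow much smaller memory. The powers of $\log n$ have not been optimized.

## References

[1] J. Acharya, S. Bhadane, P. Indyk, Z. Sun. Estimating entropy of distributions in constant space. *NeurIPS*, 2019.

[2] M. Aliakbarpour, A. McGregor, J. Nelson, E. Waingarten. Estimation of entropy in constant space with improved sample complexity. arXiv:2205.09804, 2022.

[3] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *STOC*, 2010.

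[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[5] A. D. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

[6] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[7] M. Crouch, A. McGregor, G. Valiant, D. Woodruff. Stochastic streams: sample complexity vs. space complexity. *ESA*, 2016.

[8] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

[9] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

[10] I. Dinur. On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*, 2020.

[11] E. Eriksson. The unseen species problem revisited. arXiv:2602.08769, 2026.

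[12] R. A. Fisher, A. S. Corbet, C. B. Williams. The relation between the number of species and the number of individuals in a random sample of an animal population. *J. Animal Ecology*, 1943.

[13] P. Gibbons. Distinct sampling for highly-accurate answers to distinct values queries and event reports. *VLDB*, 2001.

[14] I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

[15] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[16] Y. Hao, P. Li. Optimal prediction of the number of unseen species with multiplicity. *NeurIPS*, 2020.

[17] Q. Li, X. Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960, 2025.

[18] J. Liu, P. Cuff, S. Verdú. Secret key generation with limited interaction. *IEEE Trans. Inf. Theory*, 2017.

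[19] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[20] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[21] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[22] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 1986.

[23] Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.

# Supplementary Material

## A Proof of Lemma 3

Under $\bar P$, the vectors $V$ and $W$ remain independent given $\Pi$. Expanding $I(V;W)=\mathrm{KL}(P_{VW\Pi}\|\bar P_{VW\Pi})$ by the chain rule therefore gives

$$\begin{aligned}\Gamma&\triangleq I(V;W)-I(V;W|\Pi)\\&=\mathrm{KL}(P_\Pi\|\bar P_\Pi)+\mathrm{KL}(P_{V|\Pi}\|\bar P_{V|\Pi}\,|\,P_\Pi)+\mathrm{KL}(P_{W|\Pi}\|\bar P_{W|\Pi}\,|\,P_\Pi).\end{aligned}$$

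All mutual informations are taken under $P$. Consequently,

$$\mathrm{KL}(P_\Pi\|\bar P_\Pi)\le\Gamma\le\mathrm{KL}(P_{V\Pi}\|\bar P_{V\Pi})+\mathrm{KL}(P_{W\Pi}\|\bar P_{W\Pi}).\tag{11}$$

It suffices to prove

$$\Gamma\le160\,\eta\,\big[I(\Pi;V|W)+I(\Pi;W|V)\big].\tag{12}$$

**One pair.** Let $K=1$, and let $\psi_{vw}$ be the Euclidean unit vector with coordinates $\sqrt{A_\sigma(v)A_\sigma'(w)}$. Comparing inner products gives the cut-and-paste identity

$$\|\psi_{vw}-\psi_{v'w'}\|=\|\psi_{vw'}-\psi_{v'w}\|.$$

In the expectations below, $V,V',W,W'$ are independent and have the marginal laws. Since $\mathbb E\,r(v,W)=0$,

$$P(\sigma|v)-\bar P(\sigma|v)=\mathbb E\big[r(v,W)\big(\psi_{vW}(\sigma)^2-\psi_{vW'}(\sigma)^2\big)\big].$$

Factor the difference of squares and apply Cauchy–Schwarz, using $\mathbb E(\psi_{vW}(\sigma)+\psi_{vW'}(\sigma))^2\le4\bar P(\sigma|v)$. Bounding KL by $\chi^2$ then gives

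$$\mathrm{KL}(P_{V\Pi}\|\bar P_{V\Pi})\le4\,\mathbb E\big[r(V,W)^2\|\psi_{VW}-\psi_{VW'}\|^2\big].$$

Let $d_1=\|\psi_{VW'}-\psi_{V'W'}\|$ and $d_2=\|\psi_{V'W}-\psi_{V'W'}\|$. Then

$$\|\psi_{VW}-\psi_{VW'}\|\overset{(a)}\le\|\psi_{VW}-\psi_{V'W'}\|+d_1\overset{(b)}=\|\psi_{VW'}-\psi_{V'W}\|+d_1\overset{(c)}\le2d_1+d_2,$$

where $(a)$ and $(c)$ are triangle inequalities and $(b)$ is cut-and-paste. The distance $d_1$ does not involve $W$, and $d_2$ does not involve $V$. Using $(2d_1+d_2)^2\le5(d_1^2+d_2^2)$ and averaging $r^2$ over the missing variable, we get

$$\mathrm{KL}(P_{V\Pi}\|\bar P_{V\Pi})\le20\eta\,\mathbb E(d_1^2+d_2^2).$$

By symmetry, the same bound holds for $\mathrm{KL}(P_{W\Pi}\|\bar P_{W\Pi})$.

KL dominates the squared Euclidean distance between square roots of probability vectors, and $P\ge\bar P/2$. Hence

$$I(\Pi;V|W)\ge\tfrac12\,\mathbb E\big\|\psi_{VW}-\sqrt{P_{\Pi|W}}\big\|^2\ge\tfrac14\,\mathbb Ed_1^2.$$

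The last step uses $\mathbb E\|Z-c\|^2\ge\frac12\mathbb E\|Z-Z'\|^2$ for independent copies $Z,Z'$ and any fixed $c$, conditionally on $W$. Likewise, $I(\Pi;W|V)\ge\frac14\mathbb Ed_2^2$. With (11), this proves (12) for one pair.

**Many pairs.** Let $Z_i=(V_{<i},W_{>i})$. Given $Z_i$, pair $i$ keeps its law, and $V_{>i}$, $W_{<i}$ and $(V_i,W_i)$ are mutually independent. So the conditional law of $\Pi$ given $(V_i,W_i,Z_i)$ again factorizes, and the one-pair bound applies given $Z_i$.

The chain rule gives $I(V;W|\Pi)\ge\sum_iI(V_i;W_i|\Pi,Z_i)$. Also, $I(V;W)=\sum_iI(V_i;W_i|Z_i)$. Thus

$$\Gamma\le160\,\eta\sum_i\big[I(\Pi;V_i|W_i,Z_i)+I(\Pi;W_i|V_i,Z_i)\big].$$

Since $W_{<i}$ is independent of $V_i$ given $(W_i,Z_i)$, the first term in brackets is at most $I(\Pi;V_i|V_{<i},W)$. These bounds sum to $I(\Pi;V|W)$. In the same way, the second terms sum to at most $I(\Pi;W|V)$. This proves (12). $\square$

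## B Proof of Lemma 5

If $\tau$ is $\varepsilon$-feasible, then $\tau(f)\le\|f-\sum_ig_ie_i\|_\infty+\varepsilon\|g\|_\infty$ for every $g$. So $\tau(f)\le\omega(\varepsilon)$.

Conversely, the right side of (2), viewed as a function of $f$, is a seminorm on the continuous functions on $[0,\infty)$ that vanish at infinity. By Hahn–Banach, some linear functional $\tau$ is dominated by this seminorm and has $\tau(f)=\omega(\varepsilon)$. The seminorm is at most the uniform norm, so $\tau$ is a measure with $\|\tau\|\le1$. Domination also gives $|\sum_ig_i\tau(e_i)|\le\varepsilon\|g\|_\infty$ for all $g$. Hence $\tau$ is feasible.

The function $G$ is analytic on $\mathrm{Re}\,w>0$, where $|G(w)|\le|w|$. For $|z|\le1$,

$$G(1-z)=\sum_{i\ge1}\tau(e_i)(1-z^i).$$

So $|G(w)|\le2\varepsilon$ on the disc $|w-1|\le1$, which for $w\neq0$ is the region $\mathrm{Re}(1/w)\ge\frac12$.

As a function of $\zeta=1/w$, the ratio $G(w)/(1+w)$ is thus bounded by 1 for $\mathrm{Re}\,\zeta>0$, and by $2\varepsilon$ for $\mathrm{Re}\,\zeta\ge\frac12$. Apply the three-lines theorem on $t\le\mathrm{Re}\,\zeta\le\frac12$ and let $t\downarrow0$ to obtain (8). $\square$

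## C Proof of Lemma 6

Let $\tau$ be a maximizer from Lemma 5. Set $\beta=1/L$, and define

$$\chi(\lambda)=\Pr(\mathrm{Poi}(\beta\lambda)\le L),\qquad d\tau'=\chi\,d\tau.$$

Since $\mathbb 1_{l\le L}\le4(1-\beta)^l$, we have $\chi(\lambda)\le4e^{-\lambda/L^2}$. Hence $\int\lambda\,d|\tau'|\le4L^2$. Also,

$$0\le(1-\chi)f\le e^{-\lambda}(\beta\lambda)^L/L!\le\beta^L\le\varepsilon,$$

so $\tau'(f)\ge\omega(\varepsilon)-\varepsilon$.

**Decay.** For $i\ge1$ let $d_i=\int\lambda^{-1}\mathrm{poi}_i((1+\beta)\lambda)\,d\tau$. Then $-d_i$ is the coefficient of $z^i$ in $G((1+\beta)(1-z))$. For $|z|<1$, the point $w=(1+\beta)(1-z)$ has $2\,\mathrm{Re}(1/w)\ge1/(1+\beta)$ and $|1+w|\le4$. By (8), Cauchy's estimate and $\varepsilon\ge e^{-L}$,

$$|d_i|\le4(2\varepsilon)^{1/(1+\beta)}\le8e\,\varepsilon.$$

Now use the identity

$$\mathrm{poi}_j(\lambda)\,\mathrm{poi}_l(\beta\lambda)=\binom{j+l}l\frac{\beta^l}{(1+\beta)^{j+l}}\,\mathrm{poi}_{j+l}((1+\beta)\lambda).$$

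Divide by $\lambda$, integrate against $\tau$, and sum over $l\le L$. For $j\ge1$ this gives

$$|\tau'(e_j)|\le32e\,\varepsilon\sum_{l\ge0}\binom{j+l}l\frac{\beta^l(1-\beta)^l}{(1+\beta)^{j+l}}=\frac{32e\,\varepsilon\,(1+\beta)}{(1+\beta^2)^{j+1}}.$$

Since $\sum_jje_j=1$, it follows that $|\tau'(1)|\le C\varepsilon L^4$.

**The origin.** Choose $0<\lambda_0\le\varepsilon$ so small that $f$ varies by at most $\varepsilon$ on $[0,\lambda_0]$. Form $\tilde\tau$ by moving the mass of $\tau'$ on $[0,\lambda_0]$ to the point $\lambda_0$, and then subtracting mass $\tau'(1)$ at that point. Then $\tilde\tau(1)=0$, and the three displayed bounds of the lemma hold.

The difference $\tilde\tau-\tau'$ is supported on $[0,\lambda_0]$ and has norm at most 2. For $j\ge2$, it therefore changes the integral of $e_j$ by at most $2\lambda_0^{j-1}/j!\le4\varepsilon2^{-j}$. This preserves the decay bound. $\square$

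## D Proof of Lemma 8

Constants here depend on $a$ and $\mu$. Since $F_\mu'=\mathrm{poi}_{\mu-1}$,

$$f(\lambda)=\frac\mu a\int_0^a\frac{(u\lambda)^{\mu-1}}{(\mu-1)!}e^{-(1+u)\lambda}\,du.$$

With $G$ defined as in Lemma 5, every finite signed measure $\tau$ thus satisfies

$$\tau(f)=\frac{\mu}{a(\mu-1)!}\int_0^a(-u)^{\mu-1}G^{(\mu)}(1+u)\,du.\tag{13}$$

**Upper bound.** Let $\tau$ be $e^{-D}$-feasible, and let $0\le u\le a$. On the disc of radius $1/D$ about $1+u$, we have $\mathrm{Re}(1/w)\ge1/(a+1+1/D)$. So (8) gives $|G|\le Ce^{-2D/(a+1)}$ there. Cauchy's estimate and (13) yield $\tau(f)\le CD^\mu e^{-2D/(a+1)}$.

**Lower bound.** Let $r=D+2\log D$ and $\beta=1/r$. With $J_0$ the Bessel function of the first kind, take

$$\tau(d\lambda)=\beta e^{-\beta\lambda}J_0\big(2\sqrt{2r\lambda}\big)\,d\lambda.$$

Since $|J_0|\le1$, we have $\|\tau\|\le1$. Integrating the power series of $J_0$ term by term gives

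$$G'(w)=\int e^{-w\lambda}d\tau=\frac\beta{w+\beta}\exp\Big(-\frac{2r}{w+\beta}\Big).$$

The coefficient of $z^{i-1}$ in $G'(1-z)$ is $i\,\tau(e_i)$. For $|z|\le1+\beta/2$, the point $1-z+\beta$ lies in the disc with diameter $[\beta/2,\,2+3\beta/2]$. Its reciprocal then has real part at least $1/(2+2\beta)$, so $|G'(1-z)|\le2e^{1-r}$. By Cauchy's estimate,

$$\sum_i|\tau(e_i)|\le2e^{1-r}(1+2r)\le e^{-D}$$

for large $D$. Thus both $\tau$ and $-\tau$ are $e^{-D}$-feasible.

On $[1,1+a]$, the ratio $G^{(\mu)}(w)/G'(w)$ equals $(2r/(w+\beta)^2)^{\mu-1}(1+O(1/r))$. So the integrand in (13) has constant sign for large $D$. Keeping only $u\in[a-\beta,a]$ gives

$$|\tau(f)|\ge r^{\mu-3}e^{-2r/(a+1)}/C\ge D^{-C}e^{-2D/(a+1)}.$$

Lemma 5 now gives both bounds on $\omega$. $\square$

## E Proof of Lemma 9

**Sufficiency.** We show that for $D\ge2$,

$$\omega(e^{-D})\le\min\big\{a/\mu,\ C\sqrt{a/D}\big\}.$$

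The right side tends to zero when $a=o(\mu+D)$.

The first bound is trivial for $\mu=1$. For $\mu\ge2$, the second factorial moment gives $F_\mu(y)\le y^2/(\mu(\mu-1))$. Hence $f(\lambda)\le2(a/\mu)\lambda e^{-\lambda}\le a/\mu$, and we may take $g=0$.

For the second bound, write $\phi(y)=\mathbb E\,\psi(Z)$, where $Z\sim\mathrm{Poi}(y)$ and $\psi(j)=\frac\mu{j+1}\mathbb 1_{j+1\ge\mu}\in[0,1]$. Then

$$|\phi'(y)|=|\mathbb E\,\psi(Z)(Z-y)|/y\le y^{-1/2},$$

so the even function $x\mapsto\phi(ax^2)$ is $2\sqrt a$-Lipschitz.

Jackson's theorem [8] approximates an $\ell$-Lipschitz function on $[-b,b]$ by a polynomial of degree $d$ with uniform error $C\ell b/d$. Let $d=\lfloor D/2\rfloor$, apply the theorem with degree $2d$ and $b=\sqrt{2d}$, and take the even part. This gives a polynomial

$$Q(\lambda)=\sum_{j=0}^dQ_j\Big(\frac\lambda{2d}\Big)^j\qquad\text{with}\qquad\sup_{0\le\lambda\le2d}|Q(\lambda)-\phi(a\lambda)|\le C\sqrt{a/d}.$$

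We may assume that $C\sqrt{a/d}\le1$, since otherwise the claim follows from $\omega\le1$. Then $|Q|\le2$ on $[0,2d]$. By V. Markov's inequality, the coefficients of a degree-$d$ polynomial bounded by 1 on $[0,1]$ are no larger in absolute value than those of the Chebyshev polynomial $T_d(2x-1)$. The latter have absolute sum $T_d(3)\le6^d$. Hence $|Q_j|\le2\cdot6^d$.

Set $g_{j+1}=Q_j(j+1)!/(2d)^j$ for $0\le j\le d$. Then $\sum_ig_ie_i=e^{-\lambda}Q(\lambda)$ and $\|g\|_\infty\le2\cdot6^d$. For $\lambda\ge2d$,

$$f(\lambda)\le e^{-2d},\qquad e^{-\lambda}|Q(\lambda)|\le2(d+1)(6/e^2)^d.$$

Since $6<e^2$, these two terms and $e^{-D}\|g\|_\infty$ are all $O(d^{-1/2})$. This proves the second bound.

**Necessity.** Suppose that along a subsequence, $a\ge c(\mu+D)$ for some $c>0$ and yet $\omega(e^{-D})\to0$. Then eventually there are sequences $g$ with $\|g\|_\infty\le e^D$ such that $u=\sum_ig_ie_i$ satisfies $\|u-f\|_\infty\to0$.

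The function $u$ is entire, with $|u(\lambda)|\le e^{D+2|\lambda|}$, and eventually $|u|\le2$ on $[0,\infty)$. So

$$v(x)\triangleq u(x^2/D)\,e^{-2x^2/D}$$

is bounded by 2 on the real line and by $\exp(D+4(\mathrm{Im}\,x)^2/D)$ everywhere. The three-lines theorem gives $|v(x)|\le2e^{5|\mathrm{Im}\,x|}$ for $|\mathrm{Im}\,x|\le D$.

Consider the functions $y\mapsto v\big(\sqrt{D/a}\,(\sqrt\mu+y)\big)$. They are bounded by $2e^{5|\mathrm{Im}\,y|/\sqrt c}$ on strips of width tending to infinity. By Montel's theorem, a subsequence converges locally uniformly to an entire function $v_\infty$ with

$$|v_\infty(y)|\le2e^{5|\mathrm{Im}\,y|/\sqrt c}.\tag{14}$$

For real $y$,

$$v_\infty(y)=\lim\ e^{-3(\sqrt\mu+y)^2/a}\,\phi\big((\sqrt\mu+y)^2\big).$$

Note that $a\to\infty$. Along a further subsequence, one of two cases holds.

- The multiplicity $\mu$ is constant. Then $v_\infty(y)=\phi((\sqrt\mu+y)^2)$, where $\phi(t)=\mu t^{-1}\big(1-e^{-t}\sum_{j<\mu}t^j/j!\big)$.
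- We have $\mu\to\infty$ and $\mu/a\to c'\in[0,1/c]$. The central limit theorem then gives $v_\infty(y)=e^{-3c'}\mathcal N(2y)$, where $\mathcal N$ is the standard normal distribution function.

In either case the identity extends to all complex $y$. The first function grows faster than every exponential along the line $\mathrm{Re}\,y=-\sqrt\mu$, and the second does so along the imaginary axis. Both contradict (14). $\square$
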